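\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[margin=25mm]{geometry}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[equation]{Remark}
\newtheorem{example}[equation]{Example}

\title{The Helly Number and the Black-Box Complexity of Exact Convex Minimization over Non-Convex Polyhedra}
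\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a possibly non-convex polyhedron $P\subseteq\R^n$ described by $r$ hyperplanes, and a differentiable, strictly convex function that has an unconstrained minimizer, we ask how many calls to a black-box equality-constrained minimization method are needed to minimize the function exactly over $P$. A call returns the minimizer on an affine space together with the value and gradient there, and only calls are counted. We show that in fixed dimension the answer, for every $P$, is the Helly number $h$ of $P$ up to a factor $r^{o(1)}$. Every algorithm that succeeds with probability $2/3$ needs at least $2h/(3n+3)-1$ calls. For fixed $n$ and $\delta>0$, a deterministic algorithm makes $O(hr^\delta)$ calls in a constant number of parallel rounds. In arbitrary dimension, a randomized algorithm makes $h\exp(O(\sqrt{L\log L}))$ calls in expectation, where $L=(n+1)\ln(2n+2r+2)$. None of the bounds depends on an accuracy, a condition number or the size of the data.
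\end{abstract}

\section{Introduction}

Convex functions are often minimized over sets that are polyhedral but not convex. Integer variables with bounded ranges, disjunctions and obstacles all lead to such sets. Two general approaches apply when the objective is a black box. Enumerating the faces of the feasible set gives an exact answer, but there may be very many faces. Cutting planes can discard many faces at once, but in general they only approach the answer, at a cost that grows with the accuracy.

Neimand and Sab\u{a}u \cite{NS} take the first approach. They assume a black box that minimizes the objective over an affine space, and apply it in parallel to the affine hulls of the faces, skipping those that fail a cheap test. Their method is exact, covers non-convex polyhedra, and uses at most $n+1$ rounds in $\R^n$. With $r$ hyperplanes, their bound on the number of calls is of order $r^n$. They measure experimentally how many calls the test saves. This leaves the question of how many calls a given polyhedron really requires.

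Work on the second approach points to the Helly number $h$ of the feasible set. Basu, Conforti, Cornu\'ejols, Weismantel and Weltge \cite{BCCWW} show that, under mild conditions, optimality can be certified by at most $h$ subgradients. Basu and Oertel \cite{BO} cut at centerpoints, removing a $1/h$ fraction of a chosen measure with each first-order query. On a set of $N$ points this finds the exact optimum in $O(h\log N)$ queries. Helly numbers also underlie the lower bounds for first-order methods on mixed-integer sets, which Basu reviews in \cite{Basu}. When the feasible set has faces of positive dimension, however, a cut can shorten every remaining face without removing any, and the centerpoint method has no bound independent of the accuracy.

For convex polyhedra, where $h\le n+1$, exact methods with few calls come from the sampling algorithm of Clarkson \cite{Clarkson} and the subexponential algorithms of Kalai \cite{Kalai}, Matou\v{s}ek, Sharir and Welzl \cite{MSW} and G\"artner \cite{Gartner}. In this use they depend on a local optimum being global.

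Here we give an exact method for every polyhedron whose number of calls is linear in $h$, up to a factor that is $r^{o(1)}$ in fixed dimension. It alternates between two $\varepsilon$-nets in the sense of Haussler and Welzl \cite{HW}, in a recursion modeled on Clarkson's. The first net makes every simple region that survives the cuts meet few pieces of the polyhedron. The second net selects one such region, which is cleared recursively. The centerpoint argument of \cite{BO} then shows that clearing this one region has also cleared most of the others.

{\it Contributions of the Paper:} Let $P\subseteq\R^n$ be a possibly non-convex polyhedron with $r$ hyperplanes and Helly number $h$. Let the objective be differentiable and strictly convex, with an unconstrained minimizer.
\begin{enumerate}
\item For fixed $n$, all minimizers on $P$ can be found deterministically with $h\,r^{o(1)}$ calls. For fixed $\delta>0$ they can also be found with $O(hr^\delta)$ calls in a number of rounds independent of $r$ (Theorem \ref{thm:fixed}).
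\item For arbitrary $n$, they can be found with an expected $h\exp(O(\sqrt{L\log L}))$ calls, where $L=(n+1)\ln(2n+2r+2)$ (Theorem \ref{thm:general}). This extends subexponential bounds from convex polyhedra to all polyhedra of subexponential Helly number.
\item For every $P$, an algorithm that succeeds with probability $2/3$ needs at least $2h/(3n+3)-1$ calls, whichever affine spaces it uses (Theorem \ref{thm:lower}).
\item For fixed $n\ge2$, the hardest polyhedra require $r^{n-1+o(1)}$ calls (Corollary \ref{cor:worst}).
\end{enumerate}

Our model differs from that of \cite{NS} in three ways. The black box also reports the gradient at its answer, which amounts to reporting the Lagrange multipliers. We call it on faces of a triangulation of $P$. Finally, we count only calls and rounds of calls. The work between rounds does not access the objective, but it may be large.

In Section \ref{sec:algo} we give the definitions and the algorithm. In Section \ref{sec:proofs} we prove its correctness and complexity. In Section \ref{sec:lower} we prove the lower bound.

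\section{The Algorithm}\label{sec:algo}

\subsection{Definitions}

Throughout, $n\ge1$ and $d=n+1$. Constants in $O(\cdot)$ are absolute unless a parameter is said to be fixed.

\begin{definition}
A \textbf{polyhedron with $r$ hyperplanes} is a nonempty finite union $P\subseteq\R^n$ of convex polyhedra, each an intersection of closed half-spaces whose boundaries come from one list of $r$ hyperplanes. It need not be convex, connected, bounded or full-dimensional.
\end{definition}

\begin{definition}
A function $f:\R^n\to\R$ is \textbf{admissible} if it is differentiable, strictly convex and has a minimizer on $\R^n$. Its sublevel sets are then compact. A \textbf{call} to the black box takes a nonempty affine space $A$ and returns the minimizer $x$ of $f$ on $A$, together with $f(x)$ and $\nabla f(x)$. A \textbf{round} is a set of calls made in parallel. An algorithm knows $P$ and learns about $f$ only through calls.
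\end{definition}

\begin{definition}
The \textbf{Helly number} $h=h(P)$ is the least positive integer with the following property. If every subfamily of at most $h$ members of a finite family of convex sets has a common point in $P$, then so does the whole family.
\end{definition}

\begin{example}\label{ex:helly}
Directly from the definition, $h(P\cup P')\le h(P)+h(P')$, and intersecting $P$ with a convex set does not increase $h$. By Helly's theorem, a union of $N$ convex sets therefore has $h\le dN$. A finite set in convex position has $h=|P|$, as the sets $\conv(P\setminus\{p\})$ show.
\end{example}

\begin{example}
The set $\mathbb Z^j\times\R^{n-j}$ has Helly number $2^j(n-j+1)$ \cite{AW}. Consider the points of $[1,g]^n$ with at least $n-1$ integer coordinates. This wire grid has $ng$ hyperplanes and consists of $ng^{n-1}$ segments, but its Helly number is at most $n2^n$ for every $g$.
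\end{example}

We treat bounded and unbounded sets together by adding a coordinate.

\begin{definition}
For a finite set $V\subset\R^n\times[0,\infty)$ of \textbf{generators}, put
\[
[V]=\{x\mid (x,1)\in\cone V\},\qquad [V]^\circ=\{x\mid (x,1)\in\intr\cone V\},
\]
with the interior taken in $\R^d$. A \textbf{simplex} is a nonempty set $[V]$ with $V$ linearly independent. A \textbf{$t$-hull} is a set $[V]^\circ$ with $|V|\le t$. Every $t$-hull is open and convex, and $V\subseteq V'$ implies $[V]^\circ\subseteq[V']^\circ$.
\end{definition}

\begin{definition}
To \textbf{solve} a simplex $F$ is to find the minimizer $x_F$ of $f$ on $F$, with its value and gradient. The \textbf{cut} of $F$ is
\[
G_F=\{x\mid \ip{\nabla f(x_F)}{x-x_F}\ge0\}.
\]
For a family $\mathcal N$ of solved simplices we write $O_{\mathcal N}=\R^n\setminus\bigcup_{F\in\mathcal N}G_F$. This set is open and convex.
\end{definition}

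\begin{definition}
Let $\mathcal S$ be a finite family of sets, let a class of test sets be given, and let $\kappa>1$. A \textbf{$\kappa$-net} of $\mathcal S$ is a subfamily $\mathcal N$ such that every test set meeting more than $|\mathcal S|/\kappa$ members of $\mathcal S$ meets a member of $\mathcal N$. The \textbf{trace} of a test set is the subfamily of $\mathcal S$ that it meets.
\end{definition}

\subsection{A Stopping Rule}

The optimality of $x_F$ gives $F\subseteq G_F$. Strict convexity gives $f(x)>f(x_F)$ for all $x\in G_F\setminus\{x_F\}$. Hence, if $\mathcal N$ is a family of solved simplices contained in $P$, then
\begin{equation}\label{eq:stop}
P\cap O_{\mathcal N}=\emptyset\quad\Longrightarrow\quad \argmin_Pf=\argmin_{\{x_F\mid F\in\mathcal N\}}f .
\end{equation}
Our task is to cover $P$ with few cuts.

\subsection{The Algorithm}

Write $P$ as the union of a family $\mathcal P$ of at most $N$ simplices, where $N\ge d$. By Lemma \ref{lem:triangulate} below we may take $N=(2r+2d)^d$. An integer $q\ge1$ controls the trade-off between rounds and calls. Put
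\begin{equation}\label{eq:param}
k=\lceil N^{1/q}\rceil,\qquad t=\lceil 14\,khd^3\ln N\rceil ,
\end{equation}
and note that $2\le k\le N$. Lemma \ref{lem:cells} below writes each set $O_{\mathcal N}$ as a union of $2d$-hulls $C=[V_C]^\circ$, which we call its \textbf{cells}.

Algorithm \ref{algo} keeps one global set $O$, the part of $\R^n$ that has not been cut. Given a convex set $R$, the procedure \textsc{Clear} makes cuts until $P\cap R\cap O$ is empty.

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwProg{Proc}{Procedure}{}{}
\KwIn{The simplices $\mathcal P$, the numbers $h,k,t$, and a black box for $f$}
\KwOut{$\argmin_P f$}
$O\gets\R^n$\;
\textsc{Clear}$(\R^n)$\;
\Return the points $x_F$ of least value among all solved simplices $F$\;
\BlankLine
\Proc{\textsc{Clear}$(R)$}{
  $\mathcal S\gets\{F\in\mathcal P\mid F\cap R\cap O\neq\emptyset\}$\;
  \lIf{$\mathcal S=\emptyset$}{\Return}
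  $\mathcal N\gets$ a smallest $k$-net of $\mathcal S$ for $t$-hulls\;
  solve all $F\in\mathcal N$ in parallel, and set $O\gets O\cap O_{\mathcal N}$\label{line:batch}\;
  $\mathcal L\gets$ the cells of $O_{\mathcal N}$ that meet $P\cap R\cap O$\;
  \While{$\mathcal L\neq\emptyset$}{
    $\mathcal L'\gets$ a smallest $kh$-net of $\mathcal L$ for closed half-spaces\;
    $W\gets[\,\bigcup_{C\in\mathcal L'}V_C\,]^\circ$\;
    \textsc{Clear}$(R\cap W)$\;
    remove from $\mathcal L$ the cells that no longer meet $P\cap R\cap O$\;
  }
}
\caption{Finds $\argmin_Pf$ for a possibly non-convex polyhedron $P$.}
\label{algo}
\end{algorithm}

The black box is used only on Line \ref{line:batch}. We call one execution of that line a \textbf{batch}.

\subsection{An Example Running the Algorithm}

\begin{example}
Let $P$ be a union of $N$ segments in the plane. The first batch leaves an open polygon $O$. It may have as many sides as there are solved segments, and many of the other segments may still reach into it near its corners. What the batch guarantees is that an open polygon inside $O$ with at most $t$ corners meets at most $N/k$ segments.

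The loop now picks a few cells that still contain points of $P$. They are spread out so that no half-plane can reach many cells of $\mathcal L$ while avoiding them. The region $W$ that they span has few corners, so clearing it is a problem with at most $N/k$ segments.

After this, all but a $1/k$ fraction of the cells can be removed, although the recursive call was not aimed at them. If many of them still contained points of $P\cap O$, the Helly property would supply a further point of $P$ in the middle of those points. That point would lie in both $W$ and $O$.
\end{example}

\section{Polyhedral Proofs}\label{sec:proofs}

\subsection{Preliminary Proofs}

\begin{lemma}\label{lem:triangulate}
A polyhedron with $r$ hyperplanes is a union of at most $(2r+2d)^d$ simplices.
\end{lemma}
\begin{proof}
Homogenize the $r$ hyperplanes and add the $d$ coordinate hyperplanes of $\R^d$. These $\rho=r+d$ hyperplanes divide $\R^d$ into relatively open faces whose closures are pointed cones. Choose a vector $u_\sigma$ in each nonzero face $\sigma$.

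Consider chains $\sigma_1,\dots,\sigma_j$ with $\dim\sigma_i=i$ and $\sigma_{i-1}\subset\overline{\sigma_i}$. The vectors $u_{\sigma_1},\dots,u_{\sigma_j}$ of a chain are linearly independent. The cones spanned by the chains that end in $\sigma$ cover $\overline\sigma$: subtract a multiple of $u_\sigma$ to reach the relative boundary, and use induction.

For a face $\sigma$ on which the last coordinate is positive, the section $\{x\mid(x,1)\in\sigma\}$ lies either in $P$ or outside it. Keep the chains that end in a face of the first kind. Since $P$ is closed, their simplices have union $P$.

The nested spans of the faces in a chain of length $j$ are specified by a list of $d-1$ hyperplanes. Given $\sigma_{i-1}$ and $\spn\sigma_i$, there are two choices for $\sigma_i$, where $\sigma_0=\{0\}$. So there are at most $\sum_{j=1}^d2^j\rho^{d-1}\le(2\rho)^d$ chains.
\end{proof}

\begin{lemma}\label{lem:cells}
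Let $\mathcal N\subseteq\mathcal P$ be solved. There is a set $V$ of at most $(2N)^d$ generators with $O_{\mathcal N}=[V]^\circ$. The sets $[V']^\circ$ with $V'\subseteq V$ and $1\le|V'|\le2d$, which are the cells of $O_{\mathcal N}$, have union $O_{\mathcal N}$. There are at most $N^{4d^2}$ of them.
\end{lemma}
\begin{proof}
If $O_{\mathcal N}$ is empty, take $V=\emptyset$. Otherwise it is given by at most $N$ inequalities $\ip{a_j}{x}<b_j$ with $a_j\ne0$. Let
\[
\Gamma=\{(x,\tau)\mid\tau\ge0\text{ and }\ip{a_j}{x}\le b_j\tau\text{ for all }j\}.
\]
Then $x\in O_{\mathcal N}$ exactly when $(x,1)\in\intr\Gamma$. The part of $\Gamma$ in each orthant is generated by its extreme rays. Each such ray lies on a line cut out by $d-1$ of at most $N+d\le2N$ hyperplanes. Thus $\Gamma=\cone V$ with $|V|\le2(2N)^{d-1}\le(2N)^d$. The number of cells is at most $|V|^{2d}\le N^{4d^2}$.

Let $z\in\intr\Gamma$ and let $B\subseteq V$ be a basis of $\R^d$. For small $\epsilon>0$, the vector $z-\epsilon\sum_{v\in B}v$ lies in $\Gamma$. By Carath\'eodory's theorem it lies in $\cone B'$ for some $B'\subseteq V$ with $|B'|\le d$. Hence $z\in\intr\cone(B\cup B')$.
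\end{proof}

The next lemma uses G\"artner's theorem on abstract optimization problems \cite{Gartner}. Suppose that the subsets of an $m$-element set $U$ are totally ordered. Suppose also that an oracle, given $B\subseteq E\subseteq U$, either reports that $B$ is the least subset of $E$ or returns a subset of $E$ that precedes $B$. Then a randomized algorithm finds the least subset of $U$ with an expected $e^{O(\sqrt m)}$ oracle queries. We implement the oracle by the minor cycles of Wolfe \cite{Wolfe}.

\begin{lemma}\label{lem:simplex}
A simplex can be solved deterministically with fewer than $2^d$ calls in one round. It can also be solved by an always correct randomized algorithm with an expected $e^{O(\sqrt d)}$ calls.
\end{lemma}
\begin{proof}
Let $F=[U]$ with $U$ linearly independent. The coordinates and the support of a point $x$ will refer to the expansion of $(x,1)$ in $U$. If $B\subseteq U$ contains a vector with positive last entry, let $x_B$ be the minimizer of $f$ on the affine space $\{x\mid(x,1)\in\spn B\}$.

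If $B$ is the support of $x_F$, then $x_F$ is a local minimizer on this space, so $x_F=x_B$. Computing every $x_B$ and taking the best one that lies in $F$ proves the first claim.

For the second, call $B$ \emph{good} if $x_B$ is defined and has support $B$. Order the good sets by $f(x_B)$, breaking ties by a fixed rule. Put $\emptyset$ next, and then all other sets. If $[E]\ne\emptyset$, the least subset of $E$ is the support of the minimizer on $[E]$. Otherwise it is $\emptyset$.

We answer a query $(B,E)$ with $O(d)$ calls. The case $[E]=\emptyset$ is immediate. If $[E]\neq\emptyset$ and $B$ is not good, return $\{u\}$ for any $u\in E$ with positive last entry. If $B$ is good, the linear form $\lambda(z,\tau)=\ip{\nabla f(x_B)}{z-\tau x_B}$ vanishes on $B$. If $\lambda\ge0$ on $E$, then $x_B$ minimizes $f$ on $[E]$ and $B$ is least.

Otherwise take $u\in E$ with $\lambda(u)<0$, and put $B'=B\cup\{u\}$ and $y=x_B$. Increasing the $u$-coordinate gives a descent direction, so $f(x_{B'})<f(x_B)$. By convexity $\lambda(x_{B'},1)<0$, so the $u$-coordinate of $x_{B'}$ is positive. While $x_{B'}\notin[B']$, move $y$ toward $x_{B'}$ as far as it stays in $[B']$, and replace $B'$ by the support of the new $y$. Each step shrinks $B'$ and does not increase $f(y)$. The first step has positive length and strictly decreases $f(y)$. When the loop stops, the support of $x_{B'}$ is a good subset of $E$ that precedes $B$.
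\end{proof}

\subsection{The Two Nets}

\begin{lemma}\label{lem:greedy}
If the test sets have at most $M$ different traces on $\mathcal S$, then $\mathcal S$ has a $\kappa$-net of size at most $1+\kappa\ln M$.
\end{lemma}
\begin{proof}
Consider the traces of size greater than $|\mathcal S|/\kappa$ that contain no member chosen so far. By averaging, some member of $\mathcal S$ lies in more than a $1/\kappa$ fraction of them. Choose it and repeat. After $s\ge1$ steps, fewer than $Me^{-s/\kappa}$ traces remain.
\end{proof}

We count traces with the standard bound on sign patterns \cite[Theorem 6.2.1]{Matousek}. It implies that $m$ real polynomials of degree at most $D$ in $p\ge2$ variables take at most $(50D(m+p))^p$ sign vectors in $\{-,0,+\}^m$.

\begin{lemma}\label{lem:net1}
In Algorithm \ref{algo}, $|\mathcal L'|\le7khd^2\ln N$. Consequently $W$ is a $t$-hull.
\end{lemma}
\begin{proof}
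Write a closed half-space as $H=\{x\mid\lambda(x,1)\ge0\}$ with $\lambda$ linear. We claim that $H$ meets a nonempty cell $C$ exactly when $\lambda(v)>0$ for some $v\in V_C$.

If $H$ meets the open set $C$, then $\lambda(x,1)>0$ for some $x\in C$, so $\lambda$ is positive on a generator. Conversely, let $\lambda(v)>0$ and $x\in C$. For large $s$, the vector $(x,1)+sv$ lies in $\intr\cone V_C$, has positive last entry and makes $\lambda$ positive. Rescaling it gives a point of $C\cap H$.

The trace of $H$ on $\mathcal L$ is thus determined by the signs of $\lambda$ on the set $V$ of Lemma \ref{lem:cells}. There are at most $(50((2N)^d+d))^d\le N^{6d^2}$ sign vectors. Lemma \ref{lem:greedy} gives the bound on $|\mathcal L'|$, and $W$ has at most $2d|\mathcal L'|\le t$ generators.
\end{proof}

\begin{lemma}\label{lem:net2}
In Algorithm \ref{algo}, $|\mathcal N|=O(k^2hd^5\ln^2N)$.
\end{lemma}
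\begin{proof}
Write each $F\in\mathcal S$ as $[U_F]$, and let $U$ be the list of all these generators, so that $|U|\le dN$. Consider a $t$-hull with generators $v_1,\dots,v_t$, repetitions allowed. If they do not span $\R^d$, the hull is empty. If they do, the interior of their cone consists of their combinations with positive coefficients, and the hull meets $F$ exactly when
\[
\sum_{i=1}^t\alpha_iv_i=\sum_{u\in U_F}\beta_uu
\]
has a solution with all $\alpha_i>0$ and all $\beta_u\ge0$.

The sign vectors of the linear dependencies of a spanning list of vectors are determined by the signs of its $d\times d$ minors. Indeed, Cramer's rule gives the dependencies of minimal support, and every dependency is a sum of minimal ones that agree with it in sign. The minors also show whether $v_1,\dots,v_t$ span.

The trace of the hull is therefore determined by the signs of at most $(t+dN)^d$ polynomials of degree at most $d$ in the $td$ entries of $v_1,\dots,v_t$. We have $k,d\le N$, and $h\le dN$ by Example \ref{ex:helly}, so $t\le N^{O(1)}$. The logarithm of the number of traces is thus $O(td^2\ln N)$. Now apply Lemma \ref{lem:greedy} and \eqref{eq:param}.
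\end{proof}

\subsection{The Clearing Criterion}

\begin{proposition}[The Clearing Criterion]\label{prop:clear}
Let $\mathcal L$ be a finite family of sets, and let $\mathcal L'$ be a $kh$-net of $\mathcal L$ for closed half-spaces. Let $W$ be an open convex set containing every member of $\mathcal L'$. If $K$ is convex and $P\cap K\cap W=\emptyset$, then at most $|\mathcal L|/k$ members of $\mathcal L$ meet $P\cap K$.
\end{proposition}
\begin{proof}
Suppose that $p>|\mathcal L|/k$ members meet $P\cap K$, and choose points $w_1,\dots,w_p\in P\cap K$, one in each. For every $J\subseteq\{1,\dots,p\}$ with $|J|<p/h$, put
\[
K_J=\conv\{w_i\mid i\notin J\}.
\]
Any $h$ of the sets $J$ leave some index $i$ uncovered, and the corresponding sets $K_J$ share the point $w_i\in P$. By the definition of $h$, some $c\in P$ lies in every $K_J$.

Since $c\in K_\emptyset\subseteq K$, we have $c\notin W$. As $W$ is open and convex, some closed half-space $H$ contains $c$ and misses $W$. Then $H$ meets no member of $\mathcal L'$, so it meets at most $|\mathcal L|/(kh)<p/h$ members of $\mathcal L$. In particular $J=\{i\mid w_i\in H\}$ has fewer than $p/h$ elements. But $K_J$ lies in the complement of $H$, which contradicts $c\in K_J$.
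\end{proof}

\subsection{Functional Correctness}

\begin{lemma}\label{lem:clear}
For every convex $R$, the procedure \textsc{Clear}$(R)$ terminates with $P\cap R\cap O=\emptyset$. Its loop runs at most $4d^2q+1$ times. Each recursive invocation made by the loop starts with at most $|\mathcal S|/k$ simplices.
\end{lemma}
\begin{proof}
We use induction on $|\mathcal S|$. The case $\mathcal S=\emptyset$ is immediate.

Consider one pass through the loop. The generators of $W$ belong to the set $V$ of Lemma \ref{lem:cells}, so $W\subseteq O_{\mathcal N}$. Every simplex lies in its own cut, so $W$ meets no member of $\mathcal N$. By Lemma \ref{lem:net1}, $W$ is a $t$-hull. It therefore meets at most $|\mathcal S|/k$ members of $\mathcal S$. Since $O$ only shrinks, these include all the simplices of the recursive invocation.

By induction, that invocation returns with $P\cap R\cap W\cap O=\emptyset$. Proposition \ref{prop:clear}, applied with $K=R\cap O$, shows that the pass divides $|\mathcal L|$ by at least $k$. Initially $|\mathcal L|\le N^{4d^2}\le k^{4d^2q}$, so $\mathcal L$ is empty after at most $4d^2q+1$ passes.

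At that point no cell meets $P\cap R\cap O$. The cells cover $O_{\mathcal N}\supseteq O$, so $P\cap R\cap O=\emptyset$.
\end{proof}

\begin{theorem}
For every admissible $f$, Algorithm \ref{algo} returns $\argmin_Pf$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:clear} with $R=\R^n$, and then \eqref{eq:stop}.
\end{proof}

\subsection{Complexity}

\begin{theorem}\label{thm:batches}
Let $P\subseteq\R^n$ be a union of at most $N$ simplices, where $N\ge d$, and let $q\ge1$ be an integer. For every admissible $f$, Algorithm \ref{algo} uses at most $(5d^2q)^q$ batches. Each batch has $O(hN^{2/q}d^5\ln^2N)$ simplices.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:clear}, an invocation of \textsc{Clear} at depth $j$ has $|\mathcal S|\le N/k^j$. It can therefore run a batch only if $j\le q$. With $b=4d^2q+1$, the number of batches is at most
\[
1+b+\dots+b^q\le(b+1)^q\le(5d^2q)^q .
\]
The size of a batch follows from Lemma \ref{lem:net2} and $k\le2N^{1/q}$.
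\end{proof}

\begin{theorem}\label{thm:general}
Let $P\subseteq\R^n$ be a polyhedron with $r$ hyperplanes and Helly number $h$, and put $L=(n+1)\ln(2n+2r+2)$. For every admissible $f$, an always correct randomized algorithm finds $\argmin_Pf$ with an expected
\[
h\cdot\exp\bigl(O(\sqrt{L\ln L})\bigr)
\]
calls. A deterministic algorithm does so with $2^n\,h\exp(O(\sqrt{L\ln L}))$ calls.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:triangulate} we may take $N=e^L$. Choose $q=\lceil\sqrt{L/\ln L}\,\rceil$. Since $d\le L$, both $(5d^2q)^q$ and $N^{2/q}d^5\ln^2N$ are at most $\exp(O(\sqrt{L\ln L}))$. Theorem \ref{thm:batches} then bounds the number of solved simplices by $h\exp(O(\sqrt{L\ln L}))$. Solve each of them by Lemma \ref{lem:simplex}.
\end{proof}

\begin{theorem}\label{thm:fixed}
Fix $n$. Let $P\subseteq\R^n$ be a polyhedron with $r\ge3$ hyperplanes and Helly number $h$, and let $f$ be admissible.
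\begin{enumerate}
\item A deterministic algorithm finds $\argmin_Pf$ with $h\exp(O(\sqrt{\ln r\ln\ln r}))=h\,r^{o(1)}$ calls.
\item For every fixed $\delta>0$, a deterministic algorithm finds $\argmin_Pf$ with $O(hr^\delta)$ calls, in a number of rounds bounded in terms of $n$ and $\delta$ alone.
\end{enumerate}
\end{theorem}
\begin{proof}
The first claim is Theorem \ref{thm:general} with $L=O(\ln r)$. For the second, take $N=(2r+2d)^d$ and $q=\lceil4d/\delta\rceil$, so that $N^{2/q}\ln^2N=O(r^\delta)$. By Lemma \ref{lem:simplex}, each batch takes one round and fewer than $2^d$ calls per simplex. Now apply Theorem \ref{thm:batches}.
\end{proof}

\begin{remark}
The upper bounds carry over to a Hilbert space. Let $\pi$ be the orthogonal projection onto the span of the normals of the hyperplanes, and let $n\ge1$ be the dimension of that span. Suppose that $f$ is differentiable and strictly convex, and attains its minimum on every closed affine space. Let $x(u)$ minimize $f$ on $\pi^{-1}(u)$, and put $g(u)=f(x(u))$. Then $g$ is strictly convex and has a minimizer. For $e$ in the span we have $g(u+e)\le f(x(u)+e)$, with equality at $e=0$. So the convex function $g$ is differentiable, with $\nabla g(u)=\nabla f(x(u))$. A call for $g$ on $A$ is one call for $f$ on $\pi^{-1}(A)$, and the theorems apply with $h=h(\pi P)$.
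\end{remark}

\section{The Necessary Number of Calls}\label{sec:lower}

We first turn a large Helly number into a convex region that avoids $P$ and touches it at many places. Conforti and Di Summa \cite{CD} proved that the Helly number of a nonempty proper closed subset of $\R^n$ is at most $n+1$ times the largest number of maximal faces of a maximal convex set whose interior avoids it. We prove a polyhedral form of their result that also supplies the points of contact.

\begin{lemma}\label{lem:touch}
Let $P$ be a polyhedron with $h\ge n+2$. For some $m\ge h/(n+1)$ there are points $x_1,\dots,x_m\in P$ and affine functions $\ell_1,\dots,\ell_m$ such that
\[
\max_j\ell_j\ge0\ \text{ on }P,\qquad\ell_i(x_i)=0,\qquad\ell_j(x_i)<0\ \text{ for }j\ne i.
\]
\end{lemma}
\begin{proof}
By the minimality of $h$, there are convex sets $K_1,\dots,K_h$ with no common point in $P$, and points $w_i\in P\cap\bigcap_{j\ne i}K_j$. The set
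\[
D=\bigcap_{j=1}^h\conv\{w_i\mid i\ne j\}
\]
is compact, convex and disjoint from $P$. By Radon's theorem, any $n+2$ indices split into two parts whose points $w_i$ have intersecting convex hulls. Each index $j$ is missing from one of the parts, so a common point of the two hulls lies in $D$. Thus $D\ne\emptyset$, and a half-space that misses $D$ contains at most $n+1$ of the $w_i$.

Translate so that $0\in D$. Let $D'$ be the sum of $D$ and a closed ball about $0$, small enough that $D'\cap P=\emptyset$. Write $P$ as a finite union of nonempty convex polyhedra $F$. By separation, each set
\[
A_F=\{a\mid\ip ax\le1\text{ on }D'\text{ and }\ip ax\ge1\text{ on }F\}
\]
is nonempty. It is compact because $0\in\intr D'$. Choose points $a_F\in A_F$ that minimize the mean width of the convex hull $Q$ of $0$ and all the $a_F$. Let $a_1,\dots,a_m$ be the nonzero vertices of $Q$, and put $\ell_j(x)=\ip{a_j}x-1$.

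A point $x\in F$ has $\ip{a_F}x\ge1$, so $\ell_j(x)\ge0$ for some $j$. The $m$ half-spaces $\{\ell_j\ge0\}$ therefore cover $P$. They miss $D\subseteq\intr D'$, so $h\le(n+1)m$.

Fix $i$. It remains to find $x\in P$ with $\ell_i(x)\le0$ and $\ell_j(x)<0$ for all $j\ne i$, since the covering then forces $\ell_i(x)=0$. Suppose there is no such point. Consider a piece $F=\{x\mid Mx\ge b\}$ with $a_F=a_i$. Motzkin's transposition theorem gives $y\ge0$ and $\mu_0,\dots,\mu_m\ge0$ such that
\[
\sum_{j=1}^m\mu_j\ell_j(x)=\mu_0+y^{\mathsf T}(Mx-b)\qquad\text{for all }x,
\]
where $\mu_j>0$ for some $j\in\{0,\dots,m\}\setminus\{i\}$. It follows that
\[
a'_F=\frac{\mu_1a_1+\dots+\mu_ma_m}{\mu_0+\mu_1+\dots+\mu_m}
\]
lies in $A_F\cap Q$. It differs from $a_i$, because $a_i$ is a nonzero vertex of $Q$. Replacing $a_F$ by $a'_F$ for all such pieces gives a polytope that is contained in $Q$ and omits $a_i$. Its mean width is smaller, which is a contradiction.
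\end{proof}

\begin{lemma}\label{lem:ties}
In the setting of Lemma \ref{lem:touch}, there is a $C^\infty$ strongly convex function $f_0$ with $\min_Pf_0=0$ and $\argmin_Pf_0=\{x_1,\dots,x_m\}$.
\end{lemma}
\begin{proof}
Put $g_j(x)=\ell_j(x)+\mu\|x-x_j\|^2$, with $\mu>0$ small enough that $g_j(x_i)<0$ for $j\ne i$. Let $g=\max_jg_j$. Then $g-\mu\|x\|^2$ is convex, and $g=g_i$ near $x_i$. On $P$ we have $g\ge0$, with equality exactly at the $x_i$.

Convolve $g$ with a smooth, even probability density supported in a small ball. This operation adds the same constant to every $g_j$. Subtract that constant and call the result $f_0$. It is smooth and strongly convex. It is at least every $g_j$, and it equals $g_i$ near $x_i$ if the ball is small enough.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $P\subseteq\R^n$ be any polyhedron, with Helly number $h$. Consider a randomized algorithm that makes at most $T$ calls, on arbitrary affine spaces, and outputs a point. There is a $C^\infty$ strongly convex function with a unique minimizer on $P$ such that the algorithm outputs this minimizer with probability at most $(n+1)(T+1)/h$. In particular, success with probability $2/3$ requires $T\ge 2h/(3n+3)-1$.
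\end{theorem}
\begin{proof}
The bound is trivial if $h\le n+1$. Otherwise take $x_1,\dots,x_m$ and $f_0$ as above. Choose disjoint closed balls $B_i$ about the $x_i$. Choose smooth functions $\varphi_i$ supported in $\intr B_i$, with $0\le\varphi_i\le1$ and $\varphi_i(x_i)=1$. For small $\epsilon>0$, every $f_i=f_0-\epsilon\varphi_i$ is strongly convex. On $P$ we have $f_i\ge-\epsilon$, with equality only at $x_i$.

Let $A$ be an affine space whose minimizer $x$ for $f_0$ lies outside $B_i$. Then $f_i=f_0$ near $x$. So $x$ is a local, and hence the global, minimizer of $f_i$ on $A$. The black box thus gives the same answer on $A$ for $f_i$ as for $f_0$.

Fix the algorithm's random choices and run it on $f_0$. The returned points meet at most $T$ of the balls. For every other index $i$, the run on $f_i$ is identical to the run on $f_0$, and the common output is correct for at most one such $i$. The algorithm therefore succeeds on at most $T+1$ of the functions $f_1,\dots,f_m$. Averaging over the random choices, some $f_i$ has success probability at most $(T+1)/m\le(n+1)(T+1)/h$.
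\end{proof}

An always correct algorithm that makes at most $E$ calls in expectation can be stopped after $2E$ calls, and then succeeds with probability at least $1/2$. Hence $E\ge h/(4n+4)-1/2$, and the factor $h$ in Theorem \ref{thm:general} is needed as well.

\begin{corollary}\label{cor:worst}
Fix $n\ge2$. The largest Helly number of a polyhedron in $\R^n$ with $r$ hyperplanes is $\Theta(r^{n-1})$. The worst-case number of calls for admissible functions over these polyhedra is therefore $r^{n-1+o(1)}$, with or without randomization.
\end{corollary}
\begin{proof}
For the upper bound we may assume $h\ge n+2$ and use Lemma \ref{lem:ties}. Each $x_i$ lies in a relatively open face of the arrangement of the $r$ hyperplanes. That face is contained in $P$, so $x_i$ is the minimizer of $f_0$ on its affine hull. There are $O(r^{n-1})$ such hulls of positive dimension, and each has one minimizer. The remaining $x_i$ are vertices. They lie on the $O(r^{n-1})$ lines of the arrangement, and a strictly convex function vanishes at most twice on a line. So $h\le(n+1)m=O(r^{n-1})$.

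For the lower bound put $g=\lfloor r/n\rfloor$, and consider the points $(2^{a_1},\dots,2^{a_n})$ with $a\in\{1,\dots,g\}^n$. They are the vertices of an arrangement of $ng$ hyperplanes. Let $P$ consist of those for which $a_1+\dots+a_n$ takes its most frequent value, so that $|P|\ge g^{n-1}/n$. For distinct $p,z\in P$, the inequality of arithmetic and geometric means gives $\sum_jz_j/p_j>n$, while the sum equals $n$ at $z=p$. Thus $P$ is in convex position, and $h=|P|$ by Example \ref{ex:helly}.

The claim about calls follows from Theorems \ref{thm:fixed} and \ref{thm:lower}.
\end{proof}

\section{Conclusion}

We asked how many equality-constrained minimizations, with gradients, are needed to minimize an admissible function exactly over a given polyhedron. In fixed dimension the answer is the Helly number of the polyhedron, up to a factor $r^{o(1)}$. The constant number of parallel rounds achieved in \cite{NS} can be kept at the price of a factor $r^\delta$.

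Three questions remain open. First, we do not know whether the factor $r^{o(1)}$ can be reduced to a power of $\log r$, as it can for finite sets \cite{BO}. Second, we have not bounded the computation between rounds, which includes finding $h$ and the nets. Third, in high dimension our bounds leave a subexponential gap, and for convex polyhedra they do not improve on \cite{Clarkson,Gartner,Kalai,MSW}. Linear programming now has strongly polynomial algorithms (see \cite{LTF}), while acyclic unique sink orientations require superpolynomially many queries \cite{BDM}. We do not know which of the two the black-box problem resembles.

\end{document}
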